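# ON ADAPTATION TO ARBITRARY ERROR DISTRIBUTIONS IN RANDOMIZED REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether knowledge of the error distribution helps in estimating the effect of a randomized treatment when that distribution has no regularity at all. The errors are i.i.d. with a bounded exponential moment. They may be discrete, singular, or of infinite Fisher information. The treatment is bounded and has a known distribution, and the nuisance regression vector ranges over any set that permits $\sqrt n$-consistent estimation. Suppose a rate and an asymptotic variance can be attained, with the error distribution known, on the sup-norm neighborhood of radius $n^{-1/3}(\log n)^2$ of this set. We prove that one randomized estimate attains them on the set itself, uniformly over all error distributions. The exponent $1/3$ cannot be increased. In the partly linear model with a fair coin treatment and an $s$-Hölder trend on a regular grid in $[0,1]^d$, we obtain adaptation for $s<d/3$, up to a vanishing change of the Hölder radius. For $d/3<s\le1$, uniform adaptation fails by a power of $n$.

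*Key words and phrases.* Adaptive estimation, partly linear model, infinite Fisher information, randomized experiment, mutual information.

## 1. Introduction.

Let $Y$ be an $n$-dimensional response and $U$ an observed vector of treatments, related by
$$Y=\beta U+\tau+\varepsilon. \tag{1.1}$$
The real number $\beta$ is to be estimated. The nuisance vector $\tau$ belongs to a given set $\mathscr T_n\subset\mathbb R^n$. The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent with distribution $F$, and $U$ is drawn by the experimenter, independently of them. The main example is the partly linear model, where $\tau_i$ is the value of an unknown trend at a design point $w_i$. It is used for field experiments [Green, Jennison and Seheult (1985)].

Stein (1956) asked when one can estimate as well without knowing $F$ as with it. Positive answers were given by Stone (1975) for location and by Bickel (1982) for linear regression. Cuzick (1992) and Schick (1993) treated the partly linear model. Schick's construction needs a Lipschitz trend and no smoothness of $E(U\mid W)$. These efficiency theorems concern a fixed $F$ with finite Fisher information, and their proofs estimate its score function. Klaassen (1979) showed that the convergence in the location problem is not uniform in $F$.

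Without finite Fisher information the optimal rate itself depends on $F$. Reiß and Selk (2017) treat linear functionals of a regression function under one-sided errors. For a symmetric location model, Gupta, Lee and Price (2023) attain a smoothed Fisher information bound, and Kao, Xu and Zhang (2024) adapt to certain compactly supported densities. Compton and Valiant (2025) come within logarithmic factors of the two-point testing rate for symmetric mixtures of log-concave densities. They also prove that this cannot be done for all symmetric unimodal densities. Compton and Schramm (2026) discuss the state of the problem in linear regression. We know of no earlier theorem that gives adaptation to all error distributions.

We prove such a theorem, with the exact constant and uniformly in $F$. The only condition on $F$ is a moment bound. In place of regularity of $F$ we use roughness of the nuisance: the estimates that know $F$ are required to tolerate perturbations of $\tau$ of size $n^{-1/3}(\log n)^2$. In a Hölder model with $s<d/3$ on a grid, this requirement only changes the radius by a vanishing amount. For $d/3<s\le1$ we show that the conclusion is false. Thus smoothness of the trend, which the classical constructions require, is here the obstacle to adaptation.

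The proof of the positive result uses no score function. We add many fictitious treatments to the data. The real treatment is exchangeable with them, and together they cannot destroy more information about $F$ than the data contain. Hence the real treatment destroys almost none. This says that $F$ and $\beta$ are nearly independent given the data. Telescoping of entropy increments is a familiar device; see Kaimanovich and Vershik (1983), Montanari (2008) and Raghavendra and Tan (2012). Its use with fictitious treatments appears to be new.

The results have limits. The treatment must be randomized with a known law, so they do not contain Schick's theorem. The adaptive estimate comes from a minimax theorem, and we give no practical algorithm. The error distributions in the counterexample depend on $n$. The cases $s=d/3$ and $s>\max\{1,d/3\}$ remain open.

Section 2 describes our criterion, and Section 3 contains the general theorem. Section 4 treats the partly linear model, and Section 5 constructs the counterexample. The propositions are proved in Section 6.

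NOTATION. We write $\mathrm{TV}$ for total variation distance, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. For a density $p$ on $\mathbb R^n$ we put $J(p)=\int|\nabla p|^2/p$. For $\mathscr T\subset\mathbb R^n$ we put $\mathscr T^\delta=\mathscr T+[-\delta,\delta]^n$. Also $\ell_A(x)=\min\{x^2,A\}$. Estimates may be randomized. The letter $C$ denotes constants that do not depend on $n$, and $a_n\sim b_n$ means that $a_n/b_n$ is bounded and bounded away from 0.

## 2. The adaptivity criterion.

Fix $K>1$ and let
$$\mathfrak F=\Big\{F:\int e^{|x|}\,dF(x)\le K\Big\}.$$
The parameter $(\beta,\tau,F)$ ranges over $\mathbb R\times\mathscr T_n\times\mathfrak F$.

**2.1 ASSUMPTION.** The vector $U$ is independent of $\varepsilon$ and has a known distribution on $[-1,1]^n$.

**2.2 ASSUMPTION.** There are estimates $\tilde\beta_n$, not depending on $F$, such that $\sqrt n(\tilde\beta_n-\beta)$ is bounded in probability, uniformly in the parameter.

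The coordinates of $U$ need not be independent. If they are independent fair signs and the sets $\mathscr T_n$ are uniformly bounded in the sup norm, then $\tilde\beta_n=n^{-1}\sum U_iY_i$ has mean squared error at most $C/n$, and both assumptions hold.

**2.3 DEFINITION.** For each $n$, let $R_n$ be a positive function on $\mathfrak F$ that is bounded away from 0. Estimates $T_{n,F}$ *attain $R_n$ on $\mathscr T_n$* if, for every $A>0$,
$$\limsup_{n\to\infty}\ \sup_{F\in\mathfrak F}\ \sup_{\beta\in\mathbb R,\ \tau\in\mathscr T_n}E\,\ell_A\Big(\frac{T_{n,F}-\beta}{R_n(F)}\Big)\le1. \tag{2.1}$$
We say that $R_n$ is *attained adaptively* if this holds for estimates that do not depend on $F$.

Thus $R_n^2(F)$ bounds the asymptotic variance, including its constant. The truncation is the customary one in asymptotic minimax theory. Our lower bounds will come from the following lemma.

**2.4 LEMMA.** *Let $U_1,\dots,U_n$ be independent fair signs. Suppose some mixture of the laws of $\tau+\varepsilon$ in a model has a continuously differentiable density $p$. Then, for every estimate $T$, every $t>0$ and every positive integer $j$, the infimum of $P(|T-\beta|\le t)$ over the model is at most $1/j+3jt\,J(p)^{1/2}$.*

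PROOF. Let $P_\beta$ be the law of $(Y,U)$ under the mixture. Then
$$\mathrm{TV}(P_\beta,P_0)\le|\beta|\,E\int|U^T\nabla p|\le|\beta|\,J(p)^{1/2}.$$
The events $\{|T-3it|\le t\}$, $i=1,\dots,j$, are disjoint, so one of them has $P_0$-probability at most $1/j$. Take the corresponding $\beta=3it$. □

## 3. Adaptation in the regression model.

**3.1 THEOREM.** *Let Assumptions 2.1 and 2.2 hold, and put $\delta_n=n^{-1/3}(\log n)^2$.*

(i) *If $R_n$ is attained on $\mathscr T_n^{\delta_n}$ by estimates that may depend on $F$, then $R_n$ is attained adaptively on $\mathscr T_n$.*

(ii) *Let $w_n:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Let $m_n(F)$ be the minimax risk on $\mathscr T_n^{\delta_n}$ for the loss $w_n(|T-\beta|)$ when $F$ is known. Then there are estimates $T_n$, not depending on $F$, such that*
$$\sup_{\beta\in\mathbb R,\ \tau\in\mathscr T_n}E\,w_n(|T_n-\beta|)\le m_n(F)+o(1)\qquad\text{uniformly in }F\in\mathfrak F.$$

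The theorem needs no formula for $R_n$ and no convexity or entropy condition on $\mathscr T_n$. Its core is the next lemma.

**3.2 LEMMA.** *Let $\vartheta$ take values in a finite set $\Theta$, and let $V$ be a random vector in $\mathbb R^n$, with any joint law. Let $(\beta,U),(\beta_1,U^1),(\beta_2,U^2),\dots$ be i.i.d. and independent of $(\vartheta,V)$. Put $\xi_j=\sum_{k\le j}\beta_kU^k$, with $\xi_0=0$. For every positive integer $N$ there is a $j<N$ such that*
$$I(\vartheta;\beta\mid V+\xi_j+\beta U,\ U)\le N^{-1}\log|\Theta|.$$

PROOF. Let $\iota_j=I(\vartheta;V+\xi_j)$ and $Y_j=V+\xi_j+\beta U$. The pair $(\vartheta,Y_j)$ has the law of $(\vartheta,V+\xi_{j+1})$, so $I(\vartheta;Y_j)=\iota_{j+1}$. By independence, $I(\vartheta;Y_j,\beta,U)=\iota_j$. The chain rule gives
$$I(\vartheta;\beta\mid Y_j,U)\le I(\vartheta;\beta,U\mid Y_j)=\iota_j-\iota_{j+1}.$$
The sum of the right-hand side over $j<N$ is at most $\iota_0\le\log|\Theta|$. □

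We now turn this Bayesian statement into a uniform one. For each $n$, let $\Theta_n$ be a finite set, and for $\vartheta\in\Theta_n$ let $\mathscr P_{n,\vartheta}$ be a set of densities on $\mathbb R^n$. In the *local model* one observes $U$ and $Y=\beta U+V+x$. Here $\beta$, $U$ and $V$ are independent, $\beta$ is uniform on $[-b_n,b_n]$, $U$ has a known law on $[-1,1]^n$, $V$ has density $p$, and $x$ is a fixed vector. We denote expectation by $E_{p,x}$.

**3.3 PROPOSITION.** *Let $d_n>0$ satisfy*
$$b_n^2d_n^{-2}\,\log n\,\log(2|\Theta_n|)\to0. \tag{3.1}$$
*In what follows, $\vartheta$ ranges over $\Theta_n$, $p$ over $\mathscr P_{n,\vartheta}$, and $x$ over $[-d_n,d_n]^n$.*

(i) *Suppose there are estimates $T_{n,\vartheta}$ and numbers $R_{n,\vartheta}>0$ such that, for all $A$,*
$$\limsup_n\sup_{\vartheta,p,x}E_{p,x}\ell_A\big((T_{n,\vartheta}-\beta)/R_{n,\vartheta}\big)\le1.$$
*Then the same holds, with $x=0$, for estimates $T_n$ that do not depend on $\vartheta$.*

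(ii) *Let $w_n$ be as in Theorem 3.1, and suppose $E_{p,x}w_n(|T_{n,\vartheta}-\beta|)\le m_{n,\vartheta}$ for all $\vartheta,p,x$. Then there are estimates $T_n$ with $E_{p,0}w_n(|T_n-\beta|)\le m_{n,\vartheta}+o(1)$, uniformly in $\vartheta$ and $p$.*

The second ingredient is an entropy bound for normal mixtures, of the type proved by Ghosal and van der Vaart (2001).

**3.4 PROPOSITION.** *For large $n$ and $1/n\le\sigma\le1$, the set $\mathfrak F$ can be partitioned into at most $\exp(C\sigma^{-1}\log^3n)$ cells such that any $F,F'$ in the same cell satisfy*
$$\mathrm{TV}\big(F*N(0,\sigma^2),\,F'*N(0,\sigma^2)\big)\le n^{-2}.$$

PROOF OF THEOREM 3.1. Put
$$b_n=(\log n/n)^{1/2},\qquad d_n=\delta_n/2,\qquad \sigma=\delta_n/(4\sqrt{\log n}).$$

We first reduce to the case where $\beta$ is uniform on $[-b_n,b_n]$. This is a randomized form of Le Cam's discretization. Draw a grid of mesh $2b_n$ with a uniformly distributed offset. Let $\beta^0$ and $\tilde\beta^0$ be the grid points nearest to $\beta$ and $\tilde\beta_n$. Then $\beta-\beta^0$ is uniform on $[-b_n,b_n]$ and independent of $(U,\varepsilon)$. By Assumption 2.2,
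$$P(\tilde\beta^0\ne\beta^0)\le E\min\{1,|\tilde\beta_n-\beta|/(2b_n)\}\to0$$
uniformly. Given an estimate $T^*$ for the uniform case, we use $\tilde\beta^0+T^*(Y-\tilde\beta^0U,U)$. Outside an event of vanishing probability, its error is that of $T^*$ in the uniform case. Since the losses are bounded, it remains to construct $T^*$.

Add $\sigma\zeta$ to $Y$, where $\zeta$ is a standard normal vector. Then $P(\|\sigma\zeta\|_\infty>d_n)\le2/n$. Let $\Theta_n$ be the set of cells of Proposition 3.4. The expression in (3.1) is at most
$$C(\log n)^{11/2}/(n\delta_n^3)=C(\log n)^{-1/2}.$$

For part (i), choose in each cell $\vartheta$ a member $F_\vartheta$ with $R_n(F_\vartheta)\le(1+1/n)\inf_{F\in\vartheta}R_n(F)$. Let $\mathscr P_{n,\vartheta}$ consist of the densities of $\tau+\varepsilon+\sigma\zeta$, with $\tau\in\mathscr T_n$ and error distribution $F_\vartheta$. If $\|x\|_\infty\le d_n$, then $\tau+\sigma\zeta+x\in\mathscr T_n^{\delta_n}$ with probability at least $1-2/n$. Conditioning on $\zeta$ and $\beta$ shows that the estimates $T_{n,F_\vartheta}$ satisfy the hypothesis of Proposition 3.3(i), with $R_{n,\vartheta}=R_n(F_\vartheta)$. Let $T^*$ be the resulting estimate.

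Replacing $F_\vartheta$ by any $F\in\vartheta$ changes the law of the smoothed data by at most $1/n$ in total variation. Replacing $R_n(F_\vartheta)$ by $R_n(F)$ multiplies the loss by at most $(1+1/n)^2$. This proves (i).

For part (ii), choose $F_\vartheta$ to minimize $m_n$ over the cell to within $1/n$. Take an estimate that is minimax for $F_\vartheta$ to within $1/n$, and use Proposition 3.3(ii) in the same way. □

**3.5 REMARK.** The exponent $1/3$ has a simple origin. At resolution $\delta$, the error distribution carries about $1/\delta$ units of information. About $n\delta^2$ fictitious treatments with effects of size $n^{-1/2}$ fit into a perturbation of size $\delta$. The second number exceeds the first when $\delta>n^{-1/3}$. Proposition 3.3 does not use independence of the errors, and it applies to any side information that satisfies (3.1).

## 4. The partly linear model.

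From now on $U_1,\dots,U_n$ are independent fair signs, $n^{1/d}$ is an integer, and $w_1,\dots,w_n$ are the points of the regular grid of mesh $n^{-1/d}$ in $(0,1]^d$. Let $\mathscr H(s,L)$ be the set of vectors $(\tau(w_1),\dots,\tau(w_n))$, where $\tau$ has Hölder norm of order $s$ at most $L$. The norm includes the sup norm, and $s=1$ means Lipschitz. Let $v_n(F,L)$ be the minimax mean squared error on $\mathscr H(s,L)$ when $F$ is known.

**4.1 THEOREM.** *Let $s<d/3$, $L>0$ and $0<c<1/3-s/d$, and put $L_n=L+n^{-c}$. Every $R_n$ that is attained on $\mathscr H(s,L_n)$ with $F$ known is attained adaptively on $\mathscr H(s,L)$. In particular, there are estimates $T_n$, not depending on $F$, such that, for every $A$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathfrak F}\ \sup_{\beta\in\mathbb R,\ \tau\in\mathscr H(s,L)}E\min\Big\{\frac{(T_n-\beta)^2}{v_n(F,L_n)},A\Big\}\le1.$$

PROOF. Place smooth bumps with disjoint supports at the design points. This interpolates any vector in $[-\delta,\delta]^n$ by a function of Hölder norm at most $C\delta n^{s/d}$. Hence $\mathscr H(s,L)^{\delta_n}\subset\mathscr H(s,L_n)$ for large $n$, and Theorem 3.1 applies.

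For the last assertion we need $v_n$ to be bounded away from 0 in $F$. We show that
$$C^{-1}n^{-1-2s/d}\le v_n(F,L)\le C/n. \tag{4.1}$$
The upper bound comes from $\tilde\beta_n$. For the lower bound, let the $\tau_i$ be independent, each a small multiple of $n^{-s/d}$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. Convolution does not increase Fisher information, so the mixture satisfies $J(p)\le Cn^{1+2s/d}$. Now apply Lemma 2.4. □

**4.2 REMARK.** The change of radius is harmless for most $L$. The function $\log v_n(F,\cdot)$ is nondecreasing, and by (4.1) it varies by $O(\log n)$ on a compact interval of positive radii. The integral of $\log v_n(F,L+n^{-c})-\log v_n(F,L)$ over this interval is therefore $O(n^{-c}\log n)$. So, for each $F$, the ratio $v_n(F,L_n)/v_n(F,L)$ is at most $\exp(n^{-c/2})$ outside a set of radii of measure $O(n^{-c/2}\log n)$.

**4.3 REMARK.** Both rates in (4.1) occur. Normal errors give $n^{-1/2}$. If $F$ is a point mass and $s\le1$, least squares on differences of neighboring observations has error $O_P(n^{-1/2-s/d})$.

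The proof of the first assertion of Theorem 4.1 uses only the separation of the design points. If they are i.i.d. with a bounded density, their minimal distance exceeds $n^{-2/d}/\log n$ with probability tending to 1. That assertion then holds conditionally on the design, for $s<d/6$ and $c<1/3-2s/d$.

**4.4 THEOREM.** *Let $d/3<s\le1$ and $L,L'>0$. There are a constant $c>0$ and sets $\mathfrak F_n\subset\mathfrak F$ with the following properties.*

(i) *There are estimates $T_{n,F}$ such that $n^{1/2+2c}(T_{n,F}-\beta)\to0$ in probability, uniformly in $F\in\mathfrak F_n$, $\tau\in\mathscr H(s,L')$ and $\beta$.*

(ii) *All estimates $T_n$ that do not depend on $F$ satisfy*
$$\sup_{F\in\mathfrak F_n}\ \sup_{\beta\in\mathbb R,\ \tau\in\mathscr H(s,L)}P\big(|T_n-\beta|>n^{-1/2-c}\big)\to1.$$

**4.5 REMARK.** Take $R_n=n^{-1/2-2c}$ on $\mathfrak F_n$ and $R_n=Cn^{-1/2}$ elsewhere. This is attained with $F$ known, but not adaptively, even on a smaller ball. For $d=1$ the threshold is therefore $s=1/3$, and for $d=2$ it is $s=2/3$. Moreover, $\mathscr H(s,L)^\delta\subset\mathscr H(s,L+C)$ for $\delta=n^{-s/d}$. Hence Theorem 3.1 is false with $\delta_n=n^{-a}$ for any $a>1/3$.

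## 5. Construction of the counterexample.

We add to a smooth density a faint ripple with $M$ signs. A statistician who knows the signs can match the ripples of neighboring observations and so gain information about $\beta$. When $M$ is well above $n^{1/3}$, the ripple can be strong enough for this and still too weak for its signs to be learned.

Let $\gamma=d/s$, so that $1\le\gamma<3$. Fix $a$ and $e$ with $1/3<a<\min\{2/5,1/\gamma\}$ and $0<e<a-1/3$. Define
$$M=\lceil n^a\rceil,\qquad r_0=n^{-1/(2+\gamma)},\qquad q_0=nM^{-\gamma},\qquad \eta^4=\frac{n^er_0}{q_0M}. \tag{5.1}$$
Call a sequence *small* if it is $O(n^{-x})$ for some $x>0$ that depends only on $\gamma$, $a$ and $e$. Since $n^{-1/3}\le r_0\le n^{-1/5}$, the sequences
$$\frac1{q_0},\qquad r_0M^{1/2},\qquad \frac{n^e}{r_0M},\qquad \frac{n^{1+e}}{M^3},\qquad n^er_0 \tag{5.2}$$
are small. Also $q_0\le nr_0^\gamma=r_0^{-2}$, and therefore
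$$q_0^2\eta^4\le q_0r_0^{-2}\eta^4=n^e/(r_0M)\quad\text{is small.} \tag{5.3}$$

Let $f_0$ be a smooth positive density that equals a constant $c_0$ on $[-1,2]$ and is proportional to $\exp(-2|x|)$ for large $|x|$. Then $(\log f_0)'$ and $(\log f_0)''$ are bounded. Let $\varphi$ be the $k$th derivative of a smooth function with compact support in $(0,1)$, normalized by $\int\varphi^2=1$. The integer $k\ge1$ is chosen below. For $\omega\in\{-1,1\}^M$ put
$$g_\omega(x)=\sum_{j=0}^{M-1}\omega_j\varphi(Mx-j),\qquad f_\omega=f_0+\eta g_\omega .$$
For large $n$, $f_\omega$ is a density.

Set $\omega_j=0$ for all other $j$, and define
$$c_l(\omega,\omega')=\frac1M\sum_j\omega_j\omega'_{j+l},\qquad \chi(x)=\int\varphi(y)\varphi(y+x)\,dy .$$
The function $\chi$ is even and vanishes outside $(-1,1)$, and
$$\Gamma_{\omega\omega'}(x):=\int g_\omega(y)g_{\omega'}(y+x)\,dy=\sum_lc_l(\omega,\omega')\chi(Mx-l). \tag{5.4}$$
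Let $\Omega$ be the set of all $\omega$ with
$$|c_l(\omega,\omega)|\le M^{-1/2}\log M\qquad\text{for all }l\neq0. \tag{5.5}$$
For uniformly distributed $\omega$ and $l\ne0$, the nonzero products $\omega_j\omega_{j+l}$ are independent signs. By Hoeffding's inequality, $\Omega$ contains at least half of all sign vectors when $n$ is large. We take
$$\mathfrak F_n=\{f_\omega*N(0,u):\ \omega\in\Omega,\ M^{-2}\le u\le2M^{-2}\}.$$

**5.1 PROPOSITION.** *There is a $c_1>0$, depending only on $\gamma$, $a$ and $e$, with the following property. For every $L'$ and $k$ there are estimates with $T_{n,F}-\beta=O_P(n^{-1/2-c_1})$, uniformly in $F\in\mathfrak F_n$, $\tau\in\mathscr H(s,L')$ and $\beta$.*

**5.2 PROPOSITION.** *Let $L>0$, let $c>0$ be sufficiently small, and let $k\ge2/c$. For large $n$, some mixture of the laws of $\tau+\varepsilon$, over $\tau\in\mathscr H(s,L)$ and $F\in\mathfrak F_n$, has a smooth density $p$ with $J(p)\le Cn^{1+c}$.*

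PROOF OF THEOREM 4.4. Choose $c<c_1/2$ as in Proposition 5.2, and then choose $k$. Part (i) follows from Proposition 5.1. For $t=n^{-1/2-c}$ we have $tJ(p)^{1/2}\to0$, so Lemma 2.4 with $j\to\infty$ slowly gives (ii).

The sets $\mathfrak F_n$ have a common exponential moment bound, so they lie in $\mathfrak F$ if $K$ is large. For any other $K>1$, multiply the responses by a small constant. This only rescales $\beta$, $L$ and $L'$, and both conclusions hold with a power of $n$ to spare. □

## 6. Proofs of the propositions.

PROOF OF PROPOSITION 3.3. We suppress $n$ where possible. For part (i), fix $A$ and $0<\epsilon<1/2$, and put $B=\epsilon^{-2}$.

Restrict all estimates to a finite grid in $[-b,b]$. Take it so fine that moving an estimate to the nearest grid point increases each loss used below by at most $1/n$. Randomized estimates with values in this grid form a convex and weak\* compact subset of a finite power of $L_\infty$. The underlying measure is the product of Lebesgue measure and the law of $U$. Each risk $E_{p,0}$ is affine and continuous on this set.

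By the minimax theorem of Fan (1953), the minimum over estimates of the supremum of such functions equals the supremum, over finitely supported priors, of the minimal average. It thus suffices to bound the Bayes risk uniformly over finitely supported priors for $(\vartheta,p)$. In part (ii) we apply this to the risk minus $m_\vartheta$.

Fix such a prior, and let $N=\lfloor d_n^2/(4b^2\log n)\rfloor$. Take $j<N$ from Lemma 3.2. The statistician generates $\xi_j$ and forms the data $X=(Y+\xi_j,U)$. Each coordinate of $\xi_j$ is a sum of at most $N$ independent symmetric variables bounded by $b$. Hoeffding's inequality gives
$$P(\|\xi_j\|_\infty>d_n)\le2/n. \tag{6.1}$$
Let $\mu$ be the conditional law of $\beta$ given $X$, and $\nu$ its conditional law given $(X,\vartheta)$. By Lemma 3.2, Pinsker's inequality and (3.1),
$$E\,\mathrm{TV}(\mu,\nu)\le\Delta_n:=(N^{-1}\log|\Theta|)^{1/2}\to0. \tag{6.2}$$
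From now on $T_\vartheta$ denotes the given estimate, evaluated at $X$ and moved to the grid. The vector $\xi_j$ is independent of $(\vartheta,V,\beta,U)$. We may therefore condition on it and use the hypothesis with $x=\xi_j$, except on the event in (6.1).

For part (ii), let $T$ minimize $\int w(|t-z|)\,d\mu(z)$ over the grid. Then
$$Ew(|T-\beta|)\le E\int w(|T_\vartheta-z|)\,d\mu(z)\le Ew(|T_\vartheta-\beta|)+\Delta_n\le Em_\vartheta+3/n+\Delta_n .$$

In part (i) the scale of the loss depends on $\vartheta$. We use a rule that needs no scale, namely least trimmed squares [Rousseeuw (1984)] applied to $\mu$. Let $T$ minimize over the grid the function
$$Q(t)=\inf\Big\{\int\phi(z)(z-t)^2\,d\mu(z):\ 0\le\phi\le1,\ \int\phi\,d\mu\ge1-2\epsilon\Big\}.$$
Put
$$Z=\int\ell_B\big((z-T_\vartheta)/R_\vartheta\big)\,d\nu(z),\qquad G=\{z:(z-T_\vartheta)^2\le BR_\vartheta^2\}.$$
The hypothesis and (6.1) give $EZ\le1+o(1)$, uniformly in the prior. Also $\nu(G^c)\le\epsilon^2Z$. Hence the event
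$$\mathscr E=\{\mathrm{TV}(\mu,\nu)\le\epsilon,\ \nu(G^c)\le\epsilon\}$$
has probability at least $1-\epsilon-o(1)$.

On $\mathscr E$ the function $\phi=1_G\min\{1,d\nu/d\mu\}$ is admissible in the definition of $Q$. Therefore $Q(T)\le Q(T_\vartheta)\le R_\vartheta^2Z$, and
$$\int\ell_A\Big(\frac{z-T}{R_\vartheta}\Big)d\nu\le A\epsilon+\int\ell_A\Big(\frac{z-T}{R_\vartheta}\Big)d\mu\le3A\epsilon+\frac{Q(T)}{R_\vartheta^2}\le3A\epsilon+Z .$$
So the Bayes risk is at most $1+4A\epsilon+o(1)$, uniformly in the prior. The minimax theorem gives an estimate whose maximal risk obeys the same bound. Take $\epsilon=A^{-2}$ and let $A=A_n\to\infty$ sufficiently slowly. Since $\ell_A$ increases with $A$, the resulting estimates serve for every fixed $A$. □

PROOF OF PROPOSITION 3.4. Every $F\in\mathfrak F$ puts mass at most $Kn^{-3}$ outside $[-3\log n,3\log n]$. Cover this set by at most $C\sigma^{-1}\log n$ disjoint intervals $S=[x_S,x_S+\sigma)$, and put
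$$m_{S,j}(F)=\int_S\big((x-x_S)/\sigma\big)^j\,dF(x)\in[0,F(S)].$$
The $j$th derivative of the standard normal density has $L_1$-norm at most $\sqrt{j!}$. Taylor expansion on each interval bounds the $L_1$-distance between the two convolutions by
$$2Kn^{-3}+\sum_S\sum_{j\ge0}|m_{S,j}(F)-m_{S,j}(F')|/\sqrt{j!}.$$
For large $n$, the terms with $j>\log n$ contribute at most $n^{-3}$. Put $F$ and $F'$ in the same cell if their remaining moments agree after rounding to multiples of $n^{-4}$. These terms then contribute at most $Cn^{-3}\log n$, and the number of cells is as stated. □

PROOF OF PROPOSITION 5.1. Let $F=f_\omega*N(0,u)$, and write $g=g_\omega$ and $\Gamma=\Gamma_{\omega\omega}$. Divide the design points into two halves according to the parity of their first grid index. Fix $e_1>0$ with $\gamma e_1<\min\{e,1-a\gamma\}$. Partition $[0,1]^d$ into equal cubes $S$ with side $\sim(n^{-e_1}/M)^{1/s}$. Each contains $\sim q=q_0n^{-\gamma e_1}$ points of the second half, and $q\to\infty$. On each cube $\tau$ varies by at most $Cn^{-e_1}/M$.

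Let $b$ be the average of $U_iY_i$ over the first half, and put $\Delta=\beta-b$. Let $\hat\tau_S$ be the average of $Y_i-bU_i-E\varepsilon_1$ over the points of the first half within distance $r_0^{1/s}$ of the center of $S$. There are $\sim r_0^{-2}$ such points. By the inequalities of Chebyshev and Bernstein, with probability tending to 1,
$$|\Delta|\le n^{-1/2}\log n,\qquad\max_S\max_{w_i\in S}|\hat\tau_S-\tau_i|\le r_0\log n .$$
We condition on a first half with these properties. All indices below belong to the second half.

Write $\varepsilon_i=\varepsilon_i^0+\sqrt u\,\zeta_i$, where $\varepsilon_i^0$ has density $f_\omega$ and $\zeta_i$ is standard normal. We may truncate the $\zeta_i$ at $\pm\log n$, since this changes the data with vanishing probability. For $w_i\in S$ put
$$v_i=Y_i-bU_i-\hat\tau_S=\varepsilon_i^0+x_i,\qquad x_i=\tau_i-\hat\tau_S+\Delta U_i+\sqrt u\,\zeta_i .$$
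Let $h=r_0\log^2n$. Then $|x_i|\le h/2$ and $1/M\le h/2$ for large $n$. Define
$$H(v,v')=\int_{-h}^hg'(v-t)g(v'-t)\,dt,\qquad \Sigma=\sum_{(i,j)}U_iH(v_i,v_j).$$
The sum is over ordered pairs of distinct points in the same cube. Their number is $N_2\sim nq$.

By (5.2) and (5.5), the sum $\epsilon_n=\sum_{0<|l|\le2hM+1}|c_l(\omega,\omega)|$ is small. For $j=0,1,2$, formula (5.4) therefore gives
$$\sup|\Gamma^{(j)}|\le CM^j,\qquad\int_{-2h}^{2h}|\Gamma^{(j)}|\le CM^{j-1}. \tag{6.3}$$
For $\Gamma-\chi(M\,\cdot)$ in place of $\Gamma$, the second bound holds with the additional factor $\epsilon_n$.

We first compute the mean of $\Sigma$. Since $f_0$ is constant on $[-1,2]$ and $\int g=0$, we have $Eg(\varepsilon_i^0+x)=\eta\Gamma(x)$ for $|x|\le1$. Thus the conditional mean of $H(v_i,v_j)$, given all $U$ and $\zeta$, is $\eta^2W(x_i,x_j)$, where
$$W(x,x')=\int_{-h}^h\Gamma'(x-t)\Gamma(x'-t)\,dt .$$
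With $\psi=\chi*\chi$, the bounds above yield
$$\partial_1W(x,x')=M\psi''(M(x-x'))+O(M\epsilon_n),\qquad|x|,|x'|\le h/2 .$$
The variable $W(x_i-\Delta U_i,x_j)$ is independent of $U_i$, and $EU_i=0$. Subtracting it and using the mean value theorem, we find
$$E[U_iH(v_i,v_j)]=\eta^2M\Delta\big(-\lambda+O(\epsilon_n+n^{-e_1}+M|\Delta|)\big).$$
Here $\lambda=-E\psi''(M\sqrt{2u}\,\zeta)$, with $\zeta$ standard normal; the effect of the truncation is absorbed in the remainder. The number $\lambda$ is known. It equals $(2\pi)^{-1}\int y^2|\hat\chi(y)|^2\exp(-uM^2y^2)\,dy$, and so it is bounded away from 0. The remainder is small.

Next we bound the variance. The $v_i$ are independent with bounded densities. By (6.3),
$$EH^2(v_i,v_j)\le C\iint H^2=C\int_{-h}^h\!\int_{-h}^h(-\Gamma''\Gamma)(t-t')\,dt\,dt'\le ChM .$$
Also by (6.3), the conditional mean of $U_iH(v_i,v_j)$ given either one of the two observations is bounded by $C\eta$. Summands without a common index are independent. Using (5.3), we obtain
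$$\operatorname{Var}\Sigma\le C(n/q)(q^2hM+q^3\eta^2)\le CnqhM .$$

Now put $T_{n,F}=b-\Sigma/(\lambda\eta^2MN_2)$. Its conditional bias is $\Delta$ times a small sequence. By (5.1), its conditional variance is at most
$$Ch/(nq\eta^4M)=Cn^{-1-e+\gamma e_1}\log^2n .$$
Since $\gamma e_1<e$, the assertion follows. □

PROOF OF PROPOSITION 5.2. Put $\kappa=n^{c/2}$, $r=r_0/\kappa$ and $\rho=\kappa/M$. We take $c$ so small that the sequences in (5.2) and (5.3) still tend to 0 after multiplication by $\kappa^7$. In particular $\rho\le r$ for large $n$. We show that a suitable mixture has small divergence from one without a ripple, and then convert this into a bound on its Fisher information.

*The prior.* Let $\omega$ be uniform on $\Omega$, and let $\tau=\tau^1+\tau^2$ be independent of it.

To define $\tau^1$, partition $[0,1]^d$ into equal cubes $S$ with side $\sim r^{1/s}$. On $S$ put $\tau^1(w)=t_S\phi(w)$, where $\phi(w)$ is the distance from $w$ to the boundary of $S$ divided by the side. The $t_S$ are independent and uniform on $[0,r]$.

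To define $\tau^2$, use a partition into equal cubes $Q$ with side $\sim\rho^{1/s}$. Let $\tau^2$ be multilinear on each $Q$, with values $\rho z_j$ at the vertices. The $z_j$ are i.i.d., independent of the $t_S$, with an infinitely differentiable density supported in $[-1,1]$.

If the constants in the two side lengths are large, then $\tau\in\mathscr H(s,L)$ for large $n$. A cube $S$ contains $\sim m=nr^\gamma$ design points, and a cube $Q$ contains $\sim q=q_0\kappa^\gamma$. By (5.3),
$$mr^2=\kappa^{-2-\gamma},\qquad q\eta^2\to0,\qquad qm\eta^4\to0. \tag{6.4}$$
Write $\phi_i=\phi(w_i)$. The proportion of indices with $\phi_i\le x$ is at most $C(x+m^{-1/d})$. Since $s\le1$, we have $m^{1/d}=(n^{1/\gamma}r)^{1/s}\ge rM$ for large $n$. Hence
$$\sum_i\min\{1,(rM\phi_i)^{-1}\}\le Cn\log n/(rM). \tag{6.5}$$

*Two comparison laws.* Let $P$, $P_1$ and $P_0$ be the laws on $\mathbb R^n$ whose densities are the prior averages of
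$$\prod_if_\omega(v_i-\tau_i),\qquad\prod_i\big[f_0(v_i-\tau^1_i)+\eta g_\omega(v_i-\tau_i)\big],\qquad\prod_if_0(v_i-\tau_i^1),$$
respectively. Call $i$ *central* if $v_i\in[-1/2,3/2]$. For central $i$, all the $f_0$-terms equal $c_0$. For the other $i$, the $g_\omega$-terms vanish. Convexity of the divergence and boundedness of $(\log f_0)''$ give
$$D(P\|P_1)\le Cn\rho^2. \tag{6.6}$$

Let $O$ record the set of noncentral indices and their values. Under $P_0$, given $O$, the central values are independent and uniform on $[-1/2,3/2]$. The posterior law of the $t_S$ under $P_0$ depends only on $O$ and makes them independent. The likelihood ratio $\Lambda=dP_1/dP_0$ is
$$\Lambda=E^O\prod_{i\text{ central}}\big(1+\eta g_\omega(v_i-\tau_i)/c_0\big).$$
Under $E^O$ the $t_S$ have this posterior law, while $\omega$ and the $z_j$ keep their prior laws.

Let $G$ be the event that
$$\Big|\sum_{w_i\in S}\log\frac{f_0(v_i-t\phi_i)}{f_0(v_i)}\Big|\le1\qquad\text{for all }S\text{ and all }t\in[0,r].$$
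It depends only on $O$. On $G$ each $t_S$ has posterior density at most $8/r$. The displayed quantity is at most $r|\sum_{w_i\in S}\phi_i(\log f_0)'(v_i)|+Cmr^2$. Under $P$, given $\omega$ and $\tau$, these summands are independent and bounded, with means $O(r)$. By (6.4) and Hoeffding's inequality, $nP(G^c)\to0$.

We have $D(P\|P_0)=D(P\|P_1)+E_P\log\Lambda$ and $\log\Lambda\le n$. Apply the inequality $E_Pf\le D(P\|P_1)+\log E_{P_1}\exp f$ to $f=1_G\log\Lambda$. This gives
$$D(P\|P_0)\le2D(P\|P_1)+\log\big(1+E_{P_0}[1_G\Lambda^2]\big)+o(1). \tag{6.7}$$

*The second moment.* We use the two-copy calculation familiar from minimax testing [Ingster and Suslina (2003)]. Fix $O$ in $G$. Let $(\omega',\tau')$ be an independent copy of $(\omega,\tau)$ under $E^O$. Write $\Gamma_i=\Gamma_{\omega\omega'}(\tau_i-\tau_i')$ and $\eta_1=\eta^2/(2c_0^2)$. Since $\int g_\omega=0$,
$$E_{P_0}[\Lambda^2\mid O]=E^O\prod_{i\text{ central}}(1+\eta_1\Gamma_i)\le E^O\exp\Big(\sum_QX_Q\Big),$$
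where $X_Q$ is the sum of $\eta_1\Gamma_i$ over the central indices with $w_i\in Q$. We average in three steps.

First average over the $z_j$ and $z_j'$, and denote this by $E_z$. Color the cubes $Q$ by the parities of their coordinates. Cubes of the same color share no vertex, so their $X_Q$ are independent. By (6.4), $2^d|X_Q|\le1$ for large $n$. Apply Hölder's inequality over the $2^d$ colors, and use $\exp y\le1+y+y^2$ for $|y|\le1$. We get
$$E_z\exp\Big(\sum_QX_Q\Big)\le\exp\Big(\sum_Q\big(E_zX_Q+2^dE_zX_Q^2\big)\Big).$$
By the choice of $\varphi$ and (5.4), $\Gamma_{\omega\omega'}$ is $M^{-k}$ times the $k$th derivative of a function bounded by $C$. Each $\tau_i^2$ contains some $z_j$ with a coefficient of at least $2^{-d}\rho$. Integrating by parts $k$ times in this variable gives $|E_z\Gamma_i|\le C(M\rho)^{-k}\le C/n$. The last display is therefore at most
$$C\exp\Big(\sum_SZ_S\Big),\qquad Z_S=Cq\eta^4\sum_{w_i\in S}E_z\Gamma_i^2 .$$

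Next average over the $t_S$ and $t_S'$. Given $\omega$ and $\omega'$, the $Z_S$ are independent, and they lie in $[0,1]$ by (6.4). So the mean of $\exp(\sum Z_S)$ is at most $\exp(2\sum EZ_S)$. Since $|\tau_i-\tau_i'|\le3r$, formula (5.4) gives
$$\Gamma_i^2\le C\sum_{|l|\le4rM}c_l^2(\omega,\omega')\,1\{|M(\tau_i-\tau_i')-l|<1\}.$$
By the bound on the posterior density of $t_S$, each indicator has mean at most $C\min\{1,(rM\phi_i)^{-1}\}$. With (6.5) and (5.1) we obtain
$$2\sum_SEZ_S\le K_n\sum_{|l|\le4rM}c_l^2(\omega,\omega'),\qquad K_n=\frac{Cqn\eta^4\log n}{rM}=C\kappa^{1+\gamma}\,\frac{n^{1+e}\log n}{M^2}.$$
By (5.2), $K_n=o(M)$ and $K_nr=o(n/M^2)$.

Finally average over $\omega$, for fixed $\omega'\in\Omega$. At the cost of a factor 2 we may take $\omega$ uniform on $\{-1,1\}^M$. The last sum equals $|B\omega|^2$, where $B_{lj}=\omega'_{j+l}/M$ for $|l|\le4rM$ and $0\le j<M$. Extending the range of $j$ to all integers shows that $BB^T$ is dominated, as a quadratic form, by the matrix with entries $c_{l-l'}(\omega',\omega')/M$. By (5.2) and (5.5), this matrix has norm at most $2/M$. If $y$ is a standard normal vector indexed by $l$, then
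$$E\exp(K_n|B\omega|^2)=E\exp\big(\sqrt{2K_n}\,y^TB\omega\big)\le E\exp\big(2K_n|y|^2/M\big)\le\exp(CK_nr).$$
Together with (6.6) and (6.7), this proves
$$D(P\|P_0)\le C\kappa^2n/M^2. \tag{6.8}$$

*From divergence to Fisher information.* Let $p_u$ and $p_{0,u}$ be the densities of $P$ and $P_0$ after convolution with $N(0,uI_n)$. The relative form of de Bruijn's identity [see Verdú (2010)] states that
$$\frac d{du}D(p_u\|p_{0,u})=-\frac12\int|\nabla\log p_u-\nabla\log p_{0,u}|^2\,p_u .$$
Moreover, $0\le D(p_u\|p_{0,u})\le D(P\|P_0)$. By (6.8), the integral is at most $C\kappa^2n$ for some $u\in[M^{-2},2M^{-2}]$.

The density $p_{0,u}$ is a mixture of translates of $\prod f_0(v_i)$, so $|\nabla\log p_{0,u}|^2\le Cn$ everywhere. Hence $J(p_u)\le C\kappa^2n=Cn^{1+c}$. Since $p_u$ is a mixture of laws of $\tau+\varepsilon$ with $\tau\in\mathscr H(s,L)$ and $F\in\mathfrak F_n$, the proof is complete. □
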